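# Coordination as Forecasting: A Short Proof of Consensus in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consensus theorem of Molavi, Eksin, Ribeiro, and Jadbabaie (2013). Finitely many myopic Bayesian agents repeatedly play a quadratic beauty contest and observe their neighbors' actions. The state is square integrable, each period's network is independent of the past, and the links that recur infinitely often almost surely form a strongly connected network. The theorem says that, in any square integrable equilibrium, actions converge to a common estimate of the state and payoff differences vanish in mean. Our proof rests on one identity: in each period, all equilibrium actions are forecasts of the same random variable. Consensus then follows from martingale convergence and the Pythagorean theorem. The identity also gives a short proof of the accompanying efficiency theorem: if the state is bounded, the network is fixed and strongly connected, and signals are exogenous and finite valued, then information is generically aggregated.

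*Keywords:* Consensus, beauty contests, Bayesian learning, social networks.

*JEL Classification:* C73, D83, D85.

## 1 Introduction

People in a social network have two reasons to watch their neighbors. A neighbor's choice is evidence about an uncertain fundamental, and it is also evidence about what the rest of the group will do. A trader, for example, cares both about the value of an asset and about the opinion of the market.

Molavi, Eksin, Ribeiro, and Jadbabaie (2013), henceforth MERJ, study a repeated game with both motives and prove that the agents eventually agree. The difficulty is that each agent tracks the average action of the *other* agents, so different agents appear to solve different problems. MERJ handle this by constructing a strategy that imitates a neighbor, passing to the limit in the payoff from this deviation, and adding the resulting inequalities around the network.

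This paper shows that the agents solve the same problem. An agent knows her own action, so she can add a multiple of it to both sides of her first-order condition. With the right multiple, the condition becomes

$$a_{it}=\mathbb E[y_t\mid\mathcal H_{it}],$$

where $\mathcal H_{it}$ is her information and $y_t$ is a weighted average of the state and *all* the actions. We call $y_t$ the *target*. It does not depend on $i$.

We draw two consequences. First, we prove MERJ's main theorem under its original assumptions: a square integrable state and equilibrium, independently drawn networks, and strong connectivity of the recurring links. The targets converge, and an agent who observes a neighbor often enough knows his limit action. Her squared forecast error is then smaller than his by exactly their mean square disagreement. In a strongly connected network the disagreement must therefore be zero. The proof uses no deviation strategy, no comparison of limit payoffs, and no fixed point in a space of strategy profiles.

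Second, we prove MERJ's efficiency theorem, which assumes a bounded state, a fixed strongly connected network, and exogenous signals with finitely many values. The target is an invertible linear transform of the state. Hence, off finitely many hyperplanes per period, each action reveals everything its author knows.

Both proofs are self-contained and invoke no result of MERJ.

**Related Literature** Three lines of work are relevant. The first concerns coordination on networks. The model and both theorems are due to MERJ; see also Eksin, Molavi, Ribeiro, and Jadbabaie (2013). MERJ's proof of consensus builds on the imitation principle of Gale and Kariv (2003) and Rosenberg, Solan, and Vieille (2009). We share their first-order condition, and our convergence estimate is a one-variable form of their contraction estimate. The journal version, Molavi et al. (2016), proves consensus for symmetric strictly supermodular games. We treat only quadratic payoffs, and our comparisons refer to the July 2013 text.

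The second concerns static beauty contests. The expansion of equilibrium in iterated average expectations is due to Morris and Shin (2002) and is developed for networks by Golub and Morris (2020). Writing first-order conditions in terms of an aggregate of all actions is a standard device for aggregative games, which Martimort and Stole (2011) apply to beauty contests. Huo and Pedroni (2020) reduce Gaussian beauty contests to forecasting in another way, by modifying the signals. Our contribution is to use the common target to remove the payoff externality from the learning problem.

The third concerns agreement without payoff externalities, beginning with Aumann (1976). That agents who exchange forecasts of one variable come to agree is classical (Borkar and Varaiya (1982), Geanakoplos and Polemarchakis (1982), Parikh and Krasucki (1990)). So is the Pythagorean argument we use; see Aaronson (2005). The idea that real-valued messages generically reveal finite information appears in Radner (1979) and Geanakoplos and Polemarchakis (1982). Mueller-Frank (2013) studies generic aggregation in networks.

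**Organization of the Paper** Section 2 recalls the model, and Section 3 introduces the target. Section 4 treats consensus, Section 5 treats efficiency, and Section 6 concludes. The Appendix contains all proofs.

## 2 Baseline Model

### 2.1 Agents and Payoffs

The agents are $N=\{1,\dots,n\}$, with $n\ge2$. They share a prior on a state $\theta\in\Theta\subseteq\mathbb R$. In each period $t=1,2,\dots$, they simultaneously choose real actions $a_t=(a_{1t},\dots,a_{nt})$. Agent $i$ earns

$$u_i(a_t,\theta)=-(1-\lambda)(a_{it}-\theta)^2-\lambda(a_{it}-\bar a_{-it})^2,\tag{1}$$

where $\lambda\in[0,1)$ and $\bar a_{-it}=\frac1{n-1}\sum_{j\ne i}a_{jt}$.

**Assumption 1.** $\mathbb E[\theta^2]<\infty$.

### 2.2 Social Network and Histories

Period $t$ also produces a directed network $g_t$ and private signals $s_t=(s_{1t},\dots,s_{nt})\in S=\prod_iS_i$, where each $S_i$ is a complete separable metric space. Let $N_{it}$ be the set of agent $i$'s neighbors in $g_t$, including $i$ herself. If $j\in N_{it}$, we say that $g_t$ contains the link from $j$ to $i$. In that case $i$ learns $a_{jt}$ before acting in period $t+1$.

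The full history and agent $i$'s private history at the start of period $t$ are

$$h_t=\big(\theta,(s_r,a_r,g_r)_{r<t}\big),\qquad h_{it}=\big(s_{ir},(a_{jr})_{j\in N_{ir}}\big)_{r<t}.$$

In particular, an agent knows whom she has observed. These histories generate $\sigma$-algebras $\mathcal H_{it}\subseteq\mathcal H_t$, and we put $\mathcal H_i=\sigma(\bigcup_t\mathcal H_{it})$. The distribution of $s_t$ may depend on $h_t$ in any measurable way.

**Assumption 2.** Each $g_t$ has a given distribution and is independent of $\mathcal H_t$.

**Assumption 3.** Almost surely, the links that belong to infinitely many $g_t$ form a strongly connected network.

### 2.3 Strategies and Notation

A strategy maps private histories measurably to actions. A strategy profile induces a probability $\mathbb P$ on paths of play, and we regard each $a_{it}$ as a random variable under $\mathbb P$. Equalities between random variables hold almost surely, and $\|\cdot\|$ is the norm of $L^2(\mathbb P)$. Define

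$$E_{it}=\mathbb E[\,\cdot\mid\mathcal H_{it}],\qquad E_i=\mathbb E[\,\cdot\mid\mathcal H_i],\qquad M_t=\frac1n\sum_{i}E_{it},\qquad M=\frac1n\sum_iE_i.$$

Conditional expectations are orthogonal projections in $L^2$, so all these operators have norm at most one. We use the martingale convergence theorem in the following form (see Durrett (2010, Chapter 5)):

$$\|E_{it}f-E_if\|\longrightarrow0\quad\text{for every }f\in L^2.\tag{2}$$

## 3 Equilibrium

The solution concept is MERJ's myopic weak perfect Bayesian equilibrium.

**Definition 1.** A strategy profile is an *equilibrium* if, for all $i$ and $t$ and at almost every private history, $a_{it}$ maximizes agent $i$'s expected period $t$ payoff. The expectation is taken under a regular conditional probability of $\mathbb P$ given $\mathcal H_{it}$, with the other agents' strategies held fixed. The equilibrium is *square integrable* if every $a_{it}$ lies in $L^2$.

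Set

$$\rho=\frac{n\lambda}{n-1+\lambda}\in[0,1),$$

and define the period $t$ *target* by

$$y_t=(1-\rho)\theta+\frac\rho n\sum_{j\in N}a_{jt}.\tag{3}$$

**Lemma 1.** *Under Assumption 1, every square integrable equilibrium satisfies, for all $i$ and $t$,*

$$a_{it}=E_{it}y_t\qquad\text{and}\qquad y_t=(1-\rho)\theta+\rho M_ty_t.\tag{4}$$

Thus the coordination motive affects which variable is forecast, but every agent forecasts the same one.

**Example 1.** Two agents observe each other in every period, and $\mathbb E\theta=0$. Agent 1's first signal is $\theta$, and all other signals are constant. In period 2 the actions are $(1-\lambda)\theta$ and $0$. Since $\rho=2\lambda/(1+\lambda)$, the target is $y_2=(1-\lambda)\theta$, and the two actions are indeed its informed and uninformed forecasts. Agent 1's action reveals the state, so from period 3 onward the target and both actions equal $\theta$.

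## 4 Reaching Consensus

We begin with convergence, which needs no assumption on the network.

**Proposition 1.** *Under Assumption 1, in every square integrable equilibrium, $y_t$ converges in $L^2$ to some $y$, and $a_{it}$ converges in $L^2$ to $\alpha_i=E_iy$.*

Call the link from $j$ to $i$ *persistent* if $\sum_t\mathbb P(j\in N_{it})=\infty$. Along such a link, a suitable average of the actions that $i$ has seen recovers $j$'s limit action.

**Lemma 2.** *Under Assumptions 1 and 2, in every square integrable equilibrium, if the link from $j$ to $i$ is persistent, then $\alpha_j$ is almost surely equal to an $\mathcal H_i$-measurable random variable.*

In the limit, then, the agents forecast one variable and know the forecasts of their persistent neighbors. This yields MERJ's main theorem.

**Theorem 1.** *Under Assumptions 1–3, every square integrable equilibrium has the following properties for all $i,j\in N$, as $t\to\infty$:*

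(a) $\mathbb E\big|u_i(a_t,\theta)-u_j(a_t,\theta)\big|\to0$;

(b) $\mathbb E\big[(a_{it}-a_{jt})^2\big]\to0$;

(c) $a_{it}\to\mathbb E[\theta\mid\mathcal H_i]=\mathbb E[\theta\mid\mathcal H_j]$ *in $L^2$, and hence in $L^1$.*

## 5 Exogenous Signals and Asymptotic Efficiency

The common estimate in Theorem 1 need not use all available information, as MERJ's Example 2 shows. Their second theorem says that such failures are exceptional under stronger assumptions.

Signals are *exogenous* if the distribution of $s_t$ depends on $h_t$ only through the state and the earlier signals.

**Assumption 1′.** $\Theta$ is a bounded measurable subset of $\mathbb R$.

**Assumption 2′.** Almost surely, every $g_t$ equals one fixed strongly connected network.

These conditions imply Assumptions 1–3. The prior and the exogenous signals are described by a single law $P$ on $\Theta\times S^{\mathbb N}$. Let $\mathbf P$ be the space of all such laws, with the total variation distance $d(P,Q)=\sup_B|P(B)-Q(B)|$. A subset of $\mathbf P$ is *residual* if it contains a countable intersection of open dense sets.

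Given a strategy profile, every action and every private history is a function of past signals. We may therefore regard $\mathcal H_{it}$ and $\mathcal H_i$ as $\sigma$-algebras on $\Theta\times S^{\mathbb N}$. The pooled information $\mathcal I=\sigma(\bigcup_i\mathcal H_i)$ is the $\sigma$-algebra generated by all the signals. If $S$ is finite, each action takes finitely many values, so every equilibrium is square integrable.

**Lemma 3.** *Let signals be exogenous, let $S$ be finite, and let Assumptions 1′ and 2′ hold, with $|\Theta|\ge2$. For each $t$ there is an open dense set $\mathbf G_t\subseteq\mathbf P$ such that, for $P\in\mathbf G_t$, every equilibrium satisfies $\sigma(a_{it})=\mathcal H_{it}$ for all $i$.*

When actions reveal private histories, information advances one link per period and eventually reaches everyone.

**Theorem 2.** *Let signals be exogenous, let $S$ be finite, and let Assumptions 1′ and 2′ hold. For all $P$ in a residual subset of $\mathbf P$, every equilibrium satisfies, for every $i$,*

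$$a_{it}\longrightarrow\mathbb E[\theta\mid\mathcal I]\quad\text{in }L^2,\text{ and hence in }L^1.$$

The July 2013 proof of this theorem writes $\mathbf P$ as a union of sets of laws whose signals are constant after some date. That union omits, for instance, nondegenerate i.i.d. signals. Our proof works on all of $\mathbf P$.

## 6 Conclusions

In the symmetric quadratic beauty contest, equilibrium actions are forecasts of one common variable. Under the assumptions of Theorem 1, this reduces consensus to the classical agreement argument. Under those of Theorem 2, it reduces generic efficiency to finite-dimensional linear algebra. The reduction uses both the quadratic payoff and the equal weights in (1), and we make no claim about other coordination games.

## Appendix: Proofs

### Proof of Lemma 1

The state and the actions have finite conditional second moments almost surely. By (1), agent $i$'s conditional expected payoff from an action $b$ is

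$$-b^2+2b\,E_{it}\big[(1-\lambda)\theta+\lambda\bar a_{-it}\big]$$

plus a term that does not involve $b$. Hence $a_{it}=E_{it}[(1-\lambda)\theta+\lambda\bar a_{-it}]$. Add $\frac{\lambda}{n-1}a_{it}$, which is $\mathcal H_{it}$-measurable, to both sides:

$$\frac{n-1+\lambda}{n-1}\,a_{it}=E_{it}\Big[(1-\lambda)\theta+\frac{\lambda}{n-1}\sum_{j\in N}a_{jt}\Big].$$

Dividing by the coefficient on the left gives $a_{it}=E_{it}y_t$. Substituting this into (3) gives the second identity. □

### Proof of Proposition 1

Since $\rho<1$, the series $y=(1-\rho)\sum_{k\ge0}\rho^kM^k\theta$ converges in $L^2$, and

$$y=(1-\rho)\theta+\rho My.\tag{5}$$

Subtracting (5) from (4) gives $y_t-y=\rho M_t(y_t-y)+\rho(M_t-M)y$. By (2),

$$(1-\rho)\|y_t-y\|\le\rho\|(M_t-M)y\|\longrightarrow0.$$

Consequently, $\|a_{it}-E_iy\|\le\|y_t-y\|+\|E_{it}y-E_iy\|\to0$. □

### Proof of Lemma 2

Let $\chi_t$ be the indicator of $\{j\in N_{it}\}$, let $p_t=\mathbb E\chi_t$, and let $c_T=\sum_{t\le T}p_t$, so that $c_T\to\infty$. For $T$ with $c_T>0$, the variable

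$$Z_T=\frac1{c_T}\sum_{t\le T}\chi_ta_{jt}$$

is $\mathcal H_i$-measurable, and

$$Z_T-\alpha_j=\frac1{c_T}\sum_{t\le T}(\chi_t-p_t)a_{jt}+\frac1{c_T}\sum_{t\le T}p_t(a_{jt}-\alpha_j).$$

The variable $\chi_t-p_t$ has mean zero and is independent of $\mathcal H_t$, while $a_{jt}$ and all earlier terms of the first sum are $\mathcal H_t$-measurable. The terms of that sum are therefore orthogonal. The $t$-th has squared norm at most $Kp_t$, where $K=\sup_t\|a_{jt}\|^2$ is finite by Proposition 1. Thus

$$\|Z_T-\alpha_j\|\le\sqrt{K/c_T}+\frac1{c_T}\sum_{t\le T}p_t\|a_{jt}-\alpha_j\|\longrightarrow0,$$

because $\|a_{jt}-\alpha_j\|\to0$ and $c_T\to\infty$. The subspace $L^2(\mathcal H_i)$ is closed, so it contains $\alpha_j$. □

### Proof of Theorem 1

Events whose probabilities have a finite sum almost surely occur only finitely often (the first Borel–Cantelli lemma). So, almost surely, every link that appears infinitely often is persistent. By Assumption 3, the persistent links form a strongly connected network.

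Suppose the link from $j$ to $i$ is persistent. Then $\alpha_i-\alpha_j\in L^2(\mathcal H_i)$ by Lemma 2, and $y-\alpha_i=y-E_iy$ is orthogonal to that subspace. Hence

$$\|y-\alpha_j\|^2=\|y-\alpha_i\|^2+\|\alpha_i-\alpha_j\|^2.\tag{6}$$

The forecast error is thus nonincreasing along persistent links, so by strong connectivity it is the same for all agents. Now (6) gives $\alpha_i=\alpha_j$ along every persistent link. All the $\alpha_i$ therefore equal one random variable $\alpha$, which proves (b).

Since $My=\alpha$, equation (5) reads $y=(1-\rho)\theta+\rho\alpha$. Applying $E_i$ gives $\alpha=(1-\rho)E_i\theta+\rho\alpha$. So $\alpha=E_i\theta$ for every $i$, which proves (c).

Finally, $a_{it}-\theta\to\alpha-\theta$ and $a_{it}-\bar a_{-it}\to0$ in $L^2$. Squares of $L^2$-convergent variables converge in $L^1$, because $\mathbb E|U^2-V^2|\le\|U-V\|\,\|U+V\|$. Every agent's payoff therefore converges in $L^1$ to $-(1-\lambda)(\alpha-\theta)^2$, which proves (a). □

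### Proof of Lemma 3

Let $\xi=(s_1,\dots,s_{t-1})$, which takes values in the finite set $X=S^{t-1}$. Write $p(x)=P(\xi=x)$. When $p$ is strictly positive, define $m\in\mathbb R^X$ by $m(x)=\mathbb E[\theta\mid\xi=x]$.

For an $n$-tuple $\Pi=(\Pi_1,\dots,\Pi_n)$ of partitions of $X$, let $M_\Pi=\frac1n\sum_iE_p[\,\cdot\mid\Pi_i]$, where $E_p$ denotes expectation on $X$ with weights $p$. This is a stochastic matrix, so we may define

$$z_\Pi=(1-\rho)(\mathrm{Id}-\rho M_\Pi)^{-1}m.$$

Let $\mathbf G_t$ consist of the laws for which $p$ is strictly positive and

$$E_p[z_\Pi\mid C]\ne E_p[z_\Pi\mid C']\tag{7}$$

for every $\Pi$, every $i$, and all distinct cells $C,C'\in\Pi_i$. These are finitely many conditions, and they do not refer to any equilibrium.

*Revelation.* Take $P\in\mathbf G_t$ and an equilibrium. Let $\Pi_i$ be the partition of $X$ induced by $h_{it}$, and regard $z=\mathbb E[y_t\mid\xi]$ as a vector in $\mathbb R^X$. Since $\mathcal H_{it}\subseteq\sigma(\xi)$, Lemma 1 gives $a_{it}=E_p[z\mid\Pi_i]$. This holds at every point of $X$, because $p$ is strictly positive. Conditioning (3) on $\xi$ gives $z=(1-\rho)m+\rho M_\Pi z$, so $z=z_\Pi$. By (7), $a_{it}$ takes different values on different cells of $\Pi_i$. That is, $\sigma(a_{it})=\mathcal H_{it}$.

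*Openness.* Since $\theta$ is bounded, $p(x)$ and $\mathbb E[\theta\mathbf 1_{\{\xi=x\}}]$ are continuous in $P$. Both sides of (7) are therefore continuous on the open set where $p$ is strictly positive, and $\mathbf G_t$ is open.

*Density.* For fixed strictly positive $p$, the map $m\mapsto z_\Pi$ is a linear bijection. The functional $z\mapsto E_p[z\mid C]-E_p[z\mid C']$ is nonzero, since it equals one at $\mathbf 1_C$. Hence (7) can fail only when $m$ lies in a finite union of hyperplanes determined by $p$.

Fix any $P\in\mathbf P$, any $\varepsilon\in(0,1)$, and two points $\theta_0<\theta_1$ of $\Theta$. For $v\in(\theta_0,\theta_1)^X$, let $Q_v$ be a law under which $\xi$ is uniform, $\theta\in\{\theta_0,\theta_1\}$ has conditional mean $v(\xi)$, and all later signals are constant. The mixture $(1-\varepsilon)P+\varepsilon Q_v$ is within $\varepsilon$ of $P$. Its vector $p$ is strictly positive and does not depend on $v$. Its vector $m$ is given by

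$$m(x)=\frac{(1-\varepsilon)\,\mathbb E^P[\theta\mathbf 1_{\{\xi=x\}}]+\varepsilon v(x)/|X|}{p(x)}.$$

As $v$ varies, $m$ ranges over a nonempty open box, which finitely many hyperplanes cannot cover. Some such mixture therefore lies in $\mathbf G_t$. □

### Proof of Theorem 2

If $\Theta$ is a single point, Theorem 1(c) gives the result for every $P$. Otherwise, take $P$ in the residual set $\bigcap_t\mathbf G_t$. Whenever $j$ is a neighbor of $i$, Lemma 3 gives

$$\mathcal H_{jt}=\sigma(a_{jt})\subseteq\mathcal H_{i,t+1}\quad\text{for all }t.$$

Following directed paths, we obtain $\mathcal H_{jt}\subseteq\mathcal H_{i,t+n-1}$ for all $i$, $j$, and $t$. Hence $\mathcal H_i=\mathcal I$ for every $i$, and Theorem 1(c) gives the conclusion. □
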